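# Convex bandits with qualified confidence intervals: the deterministic regret is quartic in the dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Zeroth-order optimization; Convex bandits; Regret lower bounds

## Abstract

Fu and Modiano schedule elastic jobs under unknown constraints by running a convex bandit algorithm on the confidence intervals returned by a *qualified procedure*. The regret is $\tilde O(\sqrt T)$, with a large power of the dimension $d$. We determine how far this power can be reduced for deterministic algorithms that see only the intervals and must handle every convex objective. On the Euclidean ball, for horizons $T$ between a fixed power of $d$ and $\exp(d^c)$, every such algorithm has worst-case regret $\tilde\Omega(d^4\sqrt T)$, even when no interval is ever wrong. We also give a deterministic algorithm with regret $\tilde O(d^4\sqrt T)$ on every convex body. To our knowledge, the best previous exponents for this model were $4/3$ from below and $16$ from above. The lower bound does not cover algorithms that rely on randomization or on separability of the objective.

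## 1. Introduction

In many stochastic control problems, the objective is convex in the decision but cannot be sampled without bias. The controller can only hold a decision for $n$ slots and then bracket its value within $O(1/\sqrt n)$. In elastic job scheduling [1], this happens because the objective contains the distance to an unknown capacity region. Inventory control [3] and risk-averse optimization [4] lead to similar feedback.

Fu and Modiano [1, Definition 2] call a method that produces such brackets a *qualified procedure*. They observe that the Stochastic Convex Bandit Algorithm (SCBA) of [2] needs nothing else: once the intervals are correct, its analysis is deterministic [1, Proposition 3]. This gives a general way to handle unknown constraints. It also inherits the $\tilde O(d^{16}\sqrt T)$ bound of SCBA, and [1] identifies this dependence on the dimension as the main reason its policy scales poorly.

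With unbiased samples, randomized algorithms now achieve $\tilde O(d^{3/2}\sqrt T)$ on the ball [5], and the best lower bound has order $d^{4/3}\sqrt T$ [6]. One may therefore hope to replace SCBA by an algorithm with the same type of guarantee and an exponent near $3/2$.

In this paper, we show that the best possible exponent is $4$. Our contributions are as follows. First, we prove that every deterministic algorithm that sees only the intervals has regret $\tilde\Omega(d^4\sqrt T)$ on some Lipschitz convex function on the ball (Theorem 1). This holds for horizons from a fixed power of $d$ up to $\exp(d^c)$. Second, we give a deterministic algorithm that matches the bound up to logarithmic factors and works with any qualified procedure (Theorem 2). The main tool is a class of smooth convex functions in which uncertainty about the gradient can be restored any number of times, while changing the values at a given finite set of points by only a polylogarithmic amount.

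The rest of the paper is organized as follows. Section 2 defines the model and states the results. Section 3 collects known tools. We prove the lower bound in Section 4 and present the algorithm in Section 5. Section 6 discusses related works, and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. Feedback model

Let $\mathcal X\subset\mathbb R^d$ be a known convex body. Let $f:\mathcal X\to[0,1]$ be an unknown continuous convex function with minimum $f^*$. Fix $\nu\ge1$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1.** A *call* $(x,n)$ plays $x\in\mathcal X$ for $n\ge1$ slots. An *interval oracle* for $f$ answers it with an interval that contains $f(x)$ and has width at most $\sqrt{\nu/n}$.

A deterministic algorithm chooses each call as a function of the earlier answers. Its calls $(x_t,n_t)$ satisfy $\sum_tn_t=T$, and its regret is
$$R(T)=\sum_t n_t\,(f(x_t)-f^*).$$

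A qualified procedure with parameter $\sigma$ and error probability $\delta$ returns such intervals with $\nu=\sigma\log(1/\delta)$, each correct with probability at least $1-\delta$. With $\delta=T^{-2}$, all of them are correct with probability at least $1-1/T$. Conversely, an interval oracle meets this accuracy requirement without ever erring.

### 2.2. Main results

**Theorem 1.** *There is a universal constant $C$ such that the following holds whenever $d\ge2$, $T\ge\nu d^{16}$ and $d\ge(\log T)^C$. For every deterministic algorithm on the Euclidean unit ball, there are a convex 1-Lipschitz $f$ with values in $[0,1]$ and an interval oracle for $f$ such that*
$$R(T)\ge\frac{d^4\sqrt{\nu T}}{C\log^{28}T}.$$

**Theorem 2.** *For every convex body $\mathcal X$ and $T\ge2$, the deterministic algorithm of Section 5 satisfies $R(T)=O(d^4\sqrt{\nu T}\log^{13/2}T)$, for every continuous convex $f:\mathcal X\to[0,1]$ and every interval oracle for $f$.*

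**Remark.** (i) Theorem 1 also limits any regret bound of a randomized algorithm that holds whenever all intervals are correct, since we can fix the random seed. The guarantee used in [1] has this form. (ii) The theorem concerns the general method of [1]. It is not a lower bound for elastic job scheduling itself, where utilities are separable and are observed class by class.

## 3. Preliminaries

We use the following published results. Throughout, $N$ denotes a standard Gaussian vector.

**(F1) Displacement convexity [8].** Two distributions on $\mathbb R^m$ with densities bounded by $a_0$ and $a_1$ have a coupling $(G_0,G_1)$ under which $(1-\lambda)G_0+\lambda G_1$ has density at most $a_0^{1-\lambda}a_1^\lambda$, for $0\le\lambda\le1$.

**(F2) Smoothness of Schatten norms [9].** For $p\ge2$,
$$\|W+G\|_p^2+\|W-G\|_p^2\le2\|W\|_p^2+2(p-1)\|G\|_p^2.$$

**(F3) Minimax [10].** If $\mathcal U$ is a nonempty convex set of continuous concave functions on a compact convex set, then $\max_z\inf_{u\in\mathcal U}u(z)=\inf_{u\in\mathcal U}\max_zu(z)$.

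**(F4) Urysohn's inequality and Gaussian concentration [11].** For compact $\Gamma\subset\mathbb R^k$, we have $\mathbb E\max_{g\in\Gamma}\langle g,N\rangle\ge c\,k\operatorname{vol}(\Gamma)^{1/k}$, with $c>0$ universal. An $L$-Lipschitz function of $N$ falls more than $Ls$ below its mean with probability at most $e^{-s^2/2}$.

**(F5) John's theorem [11].** Suppose the largest ellipsoid in a convex body $\mathcal K$ is the unit ball. Then there are finitely many unit vectors $u_i$ and weights $c_i>0$ such that $\sum c_iu_iu_i^\top=I$, $\sum c_iu_i=0$, and $\langle w,u_i\rangle\le1$ for all $w\in\mathcal K$.

**(F6) Sparsification [12, Theorem 1.2].** In (F5), there are weights $s_i\ge0$, only $O(d)$ of them nonzero, with $\sum s_iu_i=0$ and $\frac12I\preceq\sum s_iu_iu_i^\top\preceq\frac32I$. This is the cited theorem applied to the matrices $c_iu_iu_i^\top$ and the subspace $\{h:\sum h_ic_iu_i=0\}$.

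## 4. Lower bound on the regret

Assume the hypotheses of Theorem 1, and set
$$m=\lfloor d/2\rfloor,\quad b=\log T,\quad \tau=b^8,\quad \ell=3b,\quad\Delta=\tau\ell,\quad M=m/\tau,\quad K=m^2/b^3 .$$
By taking $C$ large, we may assume that $b$ exceeds any given constant and that $m$ exceeds any given power of $b$. Note that $e^{-\ell}=T^{-3}$. Let $\mathbb B$ be the centered ball of radius $m^7$ in $\mathbb R^m$.

We work with a rescaled game. Call $t$ names a point $(w_t,z_t)\in\mathbb R^m\times\mathbb R^m$ of norm at most $m^2$ and a tolerance $\gamma_t>0$. It receives a number $y_t$.

**Proposition 1.** *There is an answering strategy with the following property. Suppose at most $T$ calls are made and*
$$\sum_t\gamma_t^{-2}\le m^4/b^{50}.\tag{1}$$
*Then there is a convex $3m^4$-Lipschitz function $F$ with $|F(w_t,z_t)-y_t|\le\gamma_t$ and $F(w_t,z_t)\ge-K$ for all $t$, and with $F\le-4K$ at some point of norm at most $m^2$.*

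The adversary attaches to each answer a random function that explains it and whose gradient is still widely spread. At the end, all these gradients are tilted toward one hidden point.

Calls reduce the spread, and the adversary pays for the loss by raising a quadratic *roof* over its functions. We will see that a coarse call costs almost nothing and that an intermediate call requires raising the roof in only one direction. The few very precise calls are divided among $m$ copies of the construction, which we call *rows*.

### 4.1. Bundles of functions

Let $J=\lceil\log_2m^7\rceil$, so that $J+1\le b$. Let $\rho_k=2^k$ for $0\le k\le J$. Let $\Phi_k(z)\in L^2(\mathbb R^m)$ be the square root of the density of $z+\rho_kN$. The class $\mathcal C$ consists of the functions
$$\phi(z)=c+\langle g,z\rangle+\tfrac14|z|^2+\beta(z),\qquad\beta(z)=\sum_{k=0}^J\langle\Phi_k(z),W_k\Phi_k(z)\rangle,$$
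where each $W_k$ is self-adjoint with Schatten norm $\|W_k\|_b\le\rho_k^2/(4b)$. We identify $\phi$ with its parameters $(c,g,W_0,\dots,W_J)$, which range over a closed convex set.

We have $\langle\Phi_k(z),\Phi_k(z')\rangle=\exp(-|z-z'|^2/8\rho_k^2)$. So the first and second derivatives of $\Phi_k$ along a unit vector have norms $1/(2\rho_k)$ and $\sqrt3/(4\rho_k^2)$. It follows that $\omega(z)=\langle\Phi_k(z),W\Phi_k(z)\rangle$ satisfies
$$|\omega|\le\|W\|_{\rm op},\qquad|\nabla\omega|\le\|W\|_{\rm op}/\rho_k,\qquad\|\nabla^2\omega\|_{\rm op}\le2\|W\|_{\rm op}/\rho_k^2.\tag{2}$$
Hence $0\preceq\nabla^2\phi\preceq I$ for every $\phi\in\mathcal C$.

**Definition 2.** A *bundle* is a bounded random element $X$ of $\mathcal C$ whose parameter $g$ has a bounded density $p_X$, and any two of whose realizations satisfy
$$|g-g'|\le4\sqrt m,\qquad\sup_z|\nabla\beta(z)-\nabla\beta'(z)|\le\tau.$$
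We write
$$D(X)=\log\big((2\pi)^{m/2}\|p_X\|_\infty\big),\qquad\Lambda_X(z)=\tau\log\mathbb E\,e^{X(z)/\tau}.$$

A small $D(X)$ means a widely spread gradient. The difference of two realizations is $5\sqrt m$-Lipschitz. The mean of $X$ lies in $\mathcal C$ and is at most $\Lambda_X$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The following operations produce bundles.*

*(a) Conditioning. Conditioning on an event of probability $p$ increases $D$ by at most $\log(1/p)$ and $\Lambda_X$ by at most $\tau\log(1/p)$.*

*(b) Mixing. Bundles $X,Y$ can be coupled so that $Z=(1-\lambda)X+\lambda Y$ has $D(Z)\le(1-\lambda)D(X)+\lambda D(Y)$ and $\Lambda_Z\le(1-\lambda)\Lambda_X+\lambda\Lambda_Y$.*

*(c) Flattening. For each point $z$ and integer $j\ge0$, there is a bundle $X'$ whose realizations are convex combinations of those of $X$, with $\Lambda_{X'}\le\Lambda_X$ and $D(X')\le D(X)+j\log2$. The range of $X'(z)$ is at most $2^{-j}$ times as long as that of $X(z)$.*

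**Lemma 2.** *Let $\phi\in\mathcal C$, and let $S\subset\mathbb B$ contain $0$ and have at most $T^2$ points. There is a bundle $X$ with $D(X)\le b^2$, with $|X-\phi|\le\tau$ on $S$, and with*
$$\Lambda_X(z)\le\phi(z)+2\tau+\tfrac14|z-a|^2\qquad\text{for all }z\in\mathbb R^m,\ a\in S.\tag{3}$$

The bundle in Lemma 2 stays in the same class $\mathcal C$. The lemma can therefore be applied repeatedly without using up convexity.

### 4.2. The adversary

The adversary maintains the following objects.

- A *roof* $Q(z)=\kappa+\|z\|_A^2$, where $\|z\|_A^2=z^\top Az$. Initially $\kappa=K$ and $A=I$. Both only increase.
- An *offset* $o_r\ge0$ for each row $r\in\{1,\dots,m\}$, initially zero.
- A list of *anchors* $(a,h)\in\mathbb B\times\mathbb R$. Initially these are $(0,0)$ and $(\pm2m^3e_j,m^6)$ for $1\le j\le m$.
- For each past call $s$, numbers $y_s^1,\dots,y_s^m$, a row $r_s$, and a bundle $X_s$.

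A function $\phi$ *respects the anchors* if $\phi(a)\le h$ for every anchor. A bundle is *$r$-valid* if its realizations respect the anchors and satisfy $X(z_s)\le y_s^r+\gamma_s$ for every past call $s$. Define
$$H(X)=\max_{\mathbb B}(\Lambda_X-Q),\qquad\psi_r(X)=\exp\big((D(X)-o_r)/M\big).$$
An $r$-valid bundle is *$r$-admissible* if $H(X)+\psi_r(X)\le0$.

For $\phi\in\mathcal C$, let $H(\phi)=\max_{\mathbb B}(\phi-Q)$, attained at $z_\phi$. Since $\nabla^2(Q-\phi)\succeq A$,
$$(\phi-Q)(z)\le H(\phi)-\tfrac12\|z-z_\phi\|_A^2\qquad(z\in\mathbb B).\tag{4}$$

Call $t$ is *fine* if $\gamma_t<10\Delta^2/m$, and *ordinary* otherwise. Write $\operatorname{val}(X)=\operatorname{ess\,inf}X(z_t)$, and let $\bar w$ be the average of the coordinates of $w$.

**Algorithm 1 (answering call $t$).**

1. *Prepare.* If the call is fine, add $\Delta$ to $\kappa$. If it is ordinary, let $v^r$ be the supremum of $\operatorname{val}$ over $r$-admissible bundles. Say that $X_s$ is *threatened* if
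$$\mathbb P\{X_s(z_t)>v^{r_s}+\gamma_t\}\ge T^{-3}.\tag{5}$$
If some bundle is threatened, choose one, let $\phi$ be its conditional mean on this event, and put $z^\circ=z_\phi$. Flatten each threatened bundle until its range at $z_t$ has length at most $\gamma_t$. Then update
$$A\leftarrow A+4c_t\frac{(Az^\circ)(Az^\circ)^\top}{\|z^\circ\|_A^4},\qquad c_t=\frac{40\Delta^3}{m\gamma_t}.$$

2. *Answer.* Let $y_t^r$ be the supremum of $\operatorname{val}$ over $r$-admissible bundles under the new roof. For a fine call, use $o_r+\ell$ in place of $o_r$ here. Return
$$y_t=\max_r\big[m(w_{t,r}-\bar w_t)+y_t^r\big],$$
and let $r_t$ attain the maximum. For a fine call, add $\ell$ to $o_{r_t}$ only.

3. *Attach.* Choose an $r_t$-admissible bundle with $\operatorname{val}\ge y_t^{r_t}-\min(\gamma_t,1)$. Lower each realization by a constant so that it equals $y_t^{r_t}-\min(\gamma_t,1)$ at $z_t$. This is $X_t$.

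4. *Record.* For each row, add the anchor $(a,Q(a)+\Delta)$, with $a$ given by Lemma 3 below. Call $t$ now counts as a past call. Condition each $X_s$, $s\le t$, on being $r_s$-valid. Add $1/T$ to $\kappa$.

**Lemma 3.** *At the start of Step 4, each row $r$ has a point $a\in\mathbb B$ with the following property. Let $Y$ be $r$-valid with $D(Y)\le M$ and $\operatorname{val}(Y)>y_t^r$. Let $u\ge\Lambda_Y$ be continuous on $\mathbb B$, with $u-Q$ concave. Then $u(a)\ge Q(a)-3$.*

**Proof.** By Lemma 1(b), the functions $u$ that arise in this way form a convex set. If it is empty, any $a$ works. Otherwise, each such $Y$ has $\psi_r(Y)\le e$ and is not admissible, by the definition of $y_t^r$. Thus $\max_{\mathbb B}(u-Q)\ge H(Y)>-3$. Now apply (F3). □

The anchors let a function from one row be turned into a fresh bundle in any row, at a price that does not grow with time.

**Lemma 4 (renewal).** *During Steps 1 and 2 of call $t$, let $\phi\in\mathcal C$ respect the anchors. For every row $r$, there is an $r$-valid bundle $Y$ with*
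$$D(Y)\le M,\qquad H(Y)\le H(\phi)-3\Delta,\qquad\operatorname{val}(Y)\ge\phi(z_t)-5\Delta.$$
*In particular, $Y$ is $r$-admissible if $H(\phi)\le\Delta$.*

**Proof.** Apply Lemma 2 with $S$ consisting of the anchor points, $z_t$ and $z_\phi$. Subtract $4\Delta$ from the resulting bundle and call it $X$. Its realizations respect the anchors.

Let $\mathcal E_s$ be the event that $s$ is the first past call with $X(z_s)>y_s^r+\gamma_s$. Suppose $\mathbb P(\mathcal E_s)\ge T^{-3}$. Then $X$ conditioned on $\mathcal E_s$ satisfies the hypotheses of Lemma 3 at call $s$, since $b^2+\ell\le M$. Let $(a,Q_s(a)+\Delta)$ be the anchor added then for row $r$, where $Q_s$ was the roof. By (3), we may take
$$u(z)=\phi(z)-3\Delta+2\tau+\tfrac14|z-a|^2 .$$
Indeed, $\nabla^2u\preceq\frac32I$, so $u-Q_s$ is concave. But $\phi$ respects this anchor, so
$$u(a)\le Q_s(a)-2\Delta+2\tau<Q_s(a)-3.$$
This contradicts Lemma 3.

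Hence, with probability at least $1/2$, no $\mathcal E_s$ occurs. Let $Y$ be $X$ conditioned on this event. The bounds on $D$ and $\operatorname{val}$ follow from Lemmas 1(a) and 2. The bound on $H$ follows from (3) with $a=z_\phi$, together with (4). □

### 4.3. Analysis of the adversary

We first record some crude bounds. By (1), the number of fine calls is $n_f=O(m^2/b^{14})$. Therefore, at all times,
$$\kappa\le K+1+n_f\Delta\le2K,\qquad\sum_ro_r\le n_f\ell\le m^2/4.\tag{6}$$

The function $|z|^2/4$ respects all anchors and lies below the roof. Lemma 4 thus gives $v^r,y_t^r\ge-5\Delta$. By convexity, the initial anchors bound every valid realization by $m^6$ on the ball of radius $2m^2$. So these suprema are finite.

A realization $\phi$ of $X_s$ has $\phi(z_s)\ge-5\Delta-1$. Convexity and the Hessian bound then give
$$|\nabla\phi(z_s)|\le2m^4,\qquad|\nabla\phi(0)|\le3m^4,\qquad\phi(0)\ge-3m^6.\tag{7}$$
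If $X_s$ is admissible, it follows that
$$\psi_{r_s}(X_s)\le2K+3m^6\le T,\qquad D(X_s)\le o_{r_s}+m.\tag{8}$$

The next lemma is the central step. It says that threatened bundles are cheap to repair, and that in all rows they approach the roof at nearly the same point.

**Lemma 5.** *Suppose every $X_s$ is $r_s$-admissible at the start of an ordinary call, and put $\theta=10\Delta^2/\gamma_t\le m$. Let $X,X'$ be threatened bundles in rows $r,r'$. Let $\phi,\phi'$ be their conditional means on the events in (5). Then*
$$\gamma_t\le5\Delta,\qquad\psi_r(X)\le2\theta,\qquad\|z_\phi-z_{\phi'}\|_A\le4\sqrt m,\qquad\|z_\phi\|_A^2\ge K/2.$$

**Proof.** Let $\hat X$ be $X$ conditioned on its event. By Lemma 1(a),
$$H(\phi)\le H(\hat X)\le H(X)+\Delta\le\Delta-\psi_r(X).\tag{9}$$
The same holds for $\phi'$. Lemma 4 now shows that $v^q\ge\phi(z_t)-5\Delta$ in every row $q$. Taking $q=r$ gives $\gamma_t\le5\Delta$, because $\phi(z_t)\ge v^r+\gamma_t$. Taking $q=r'$ gives $\phi'(z_t)\ge\phi(z_t)-5\Delta$.

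Let $\phi''=(\phi+\phi')/2$, and let $Y$ be its renewal in row $r$. Then $\operatorname{val}(Y)\ge v^r+\gamma_t-8\Delta$. Put $\lambda=\gamma_t/(10\Delta)\le1/2$, and mix $Z=(1-\lambda)\hat X+\lambda Y$. This bundle is $r$-valid and has $\operatorname{val}(Z)>v^r$. So it is not admissible.

Since the call is ordinary, $\ell/M\le\lambda$. Hence
$$\frac{D(Z)-o_r}M\le(1-\lambda)\frac{D(X)-o_r}M+2\lambda.$$
By convexity of the exponential, $\psi_r(Z)\le(1-\lambda)\psi_r(X)+\lambda e^2$. Therefore
$$0<H(Z)+\psi_r(Z)\le(1-\lambda)\big(H(X)+\Delta+\psi_r(X)\big)+\lambda\big(H(\phi'')-3\Delta+e^2\big).$$
The right side is at most $\Delta+\lambda H(\phi'')$, so $H(\phi'')>-\theta$.

On the other hand, (4) and (9) give $H(\phi'')\le\Delta-\frac18\|z_\phi-z_{\phi'}\|_A^2$. Since $\Delta\le\theta\le m$, the distance bound follows. Taking $X'=X$ gives $H(\phi)>-\theta$, and then (9) gives $\psi_r(X)\le2\theta$.

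Finally, (7) and strong concavity give $|z_\phi|\le3m^4$. So $z_\phi$ is interior to $\mathbb B$ and $\nabla\phi(z_\phi)=2Az_\phi$. By convexity and the anchor at the origin,
$$0\ge\phi(0)\ge\phi(z_\phi)-2\|z_\phi\|_A^2=H(\phi)+\kappa-\|z_\phi\|_A^2 .$$
Thus $\|z_\phi\|_A^2\ge K-m\ge K/2$. □

**Lemma 6.** *After every call, each $X_s$ is $r_s$-admissible and equals $y_s^{r_s}-\min(\gamma_s,1)$ at $z_s$. Moreover, $\log\det A\le m/4$.*

**Proof.** We argue by induction. Conditioning and flattening preserve the value at $z_s$.

*Ordinary calls.* Let $X$ be threatened in row $r$, with conditional mean $\phi$. We show that it is still admissible after Step 1. In this paragraph and the next, $A$, $Q$ and $\psi=\psi_r(X)$ refer to the start of the call.

The bundle $X$ is constant at its own call point, so its range at $z_t$ has length at most $10m^{5/2}$. Also, $\gamma_t\ge m^{-2}$ by (1). Flattening thus increases $D$ by at most $\ell$. It increases $\psi$ by at most $2\theta\cdot2\ell/M=c_t\le m$, and it does not increase $\Lambda_X$. Fix $z\in\mathbb B$ and put $\varrho=\|z-z_\phi\|_A$.

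- If $\varrho\le12\sqrt m$, Lemma 5 gives $\|z-z^\circ\|_A\le16\sqrt m\le\|z^\circ\|_A/2$. Then $\langle Az^\circ,z\rangle\ge\|z^\circ\|_A^2/2$, so the roof rises at $z$ by at least $c_t$.
- If $\varrho>12\sqrt m$, use (4) and the fact that $X-\phi$ is $5\sqrt m$-Lipschitz:
$$(\Lambda_X-Q)(z)\le(\Lambda_X-Q)(z_\phi)-\tfrac12\varrho^2+5\sqrt m\,\varrho\le-\psi-12m.$$

In both cases the increase in $\psi$ is covered, so the flattened bundle is admissible. Its $\operatorname{val}$ is therefore at most $y_t^r$, and all its realizations are at most $y_t^r+\gamma_t$ at $z_t$. An unthreatened bundle violates its new constraint with probability less than $T^{-3}$, because $y_t^r\ge v^r$ in every row.

*Fine calls.* Suppose $X_s(z_t)>y_t^{r_s}+\gamma_t$ with probability at least $T^{-3}$. Conditioning on this event increases $\Lambda_{X_s}$ by at most $\Delta$ and $D$ by at most $\ell$. The raised roof and the offset used in Step 2 absorb both increases. This contradicts the definition of $y_t^{r_s}$.

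*Step 4.* By Markov's inequality, an admissible bundle violates a given new anchor with probability at most $e^{-\Delta/\tau}=T^{-3}$. So each bundle loses probability at most $(m+1)T^{-3}$ in Step 4. By (8) and Lemma 1(a), $H+\psi$ increases by less than $1/T$. The final increase of $\kappa$ covers this.

*The determinant.* An update of $A$ occurs only if $\gamma_t\le5\Delta$. It increases $\log\det A$ by at most
$$\frac{4c_t}{\|z^\circ\|_A^2}\le\frac{8c_t}K\le\frac{1600\Delta^4}{mK\gamma_t^2}.$$
By (1), these increments sum to $O(m/b^{11})\le m/4$. □

### 4.4. The hidden minimizer

**Proof of Proposition 1.** Consider the final state. Since $A\succeq I$ and $\log\det A\le m/4$, there is a subspace $U$ of dimension at least $m/2$ on which $Q(z)\le2K+2|z|^2$. Call row $r$ *good* if $o_r\le m$. By (6), at least three quarters of the rows are good.

Fix a call $t$. For a realization $\phi$ of $X_t$, let $L_\phi$ be its tangent plane at $z_t$. Put $G_t=\mathbb E\nabla X_t(z_t)$ and $p_t=P_UG_t/4$, where $P_U$ is orthogonal projection. By (7), $p_t\in\mathbb B$. By Markov's inequality, there is a compact set $\Omega_t$ of realizations, of probability at least $1/2$, on which $\phi(p_t)\le Q(p_t)+\tau$. For $\phi\in\Omega_t$,
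$$\begin{aligned}L_\phi(0)&\le\phi(p_t)-\langle\nabla\phi(z_t),p_t\rangle\\&\le2K+\tau-2|p_t|^2+5\sqrt m\,|p_t|\le3K-|p_t|^2.\end{aligned}\tag{10}$$

Let $N$ be standard Gaussian in $U$, and define
$$\sigma_t(N)=\max_{\phi\in\Omega_t}\langle\nabla\phi(z_t)-G_t,N\rangle.$$
This function is $5\sqrt m$-Lipschitz and has nonnegative mean.

If $r_t$ is good, then $D(X_t)\le2m$ by (8). The parameters $g$ occurring in $\Omega_t$ then form a set of volume at least $e^{-2m}$ and diameter at most $4\sqrt m$. Its sections parallel to $U^\perp$ have volume at most $e^{O(m)}$. So its projection to $U$ has volume at least $e^{-O(m)}$. By (F4), and since $\nabla\beta$ varies by at most $\tau$, we get $\mathbb E\sigma_t\ge c'm$ for a universal $c'>0$.

By Gaussian concentration and a union bound, we can fix $N$ with $|N|\le2\sqrt m$ such that, for all $t$,
$$\langle G_t,N\rangle\ge-4b|p_t|,\qquad\sigma_t(N)\ge\mathbb E\sigma_t-5b\sqrt m.$$
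Choose $\phi_t\in\Omega_t$ attaining $\sigma_t(N)$, and write $L_t=L_{\phi_t}$. Put $\zeta=m/b^{5/2}$ and $z^*=-\zeta N$. Since $\zeta^2b^2=K$, inequality (10) gives
$$L_t(z^*)\le3K-|p_t|^2+4\zeta b|p_t|+5\zeta b\sqrt m-\zeta\,\mathbb E\sigma_t\le8K-\zeta\,\mathbb E\sigma_t.$$
In a good row, $\zeta\,\mathbb E\sigma_t\ge c'\sqrt b\,K\ge16K$. Hence $L_t(z^*)\le V_{r_t}$, where $V_r=-8K$ for good rows and $V_r=8K$ for the others.

Now define
$$F(w,z)=\max_t\big[m(w_{r_t}-\bar w)+L_t(z)\big].$$
This function is convex, and it is $3m^4$-Lipschitz by (7). For all $s,t$, validity gives
$$L_t(z_s)\le\phi_t(z_s)\le y_s^{r_t}+\gamma_s.$$
Therefore $F(w_s,z_s)\le y_s+\gamma_s$. The term $t=s$ gives
$$F(w_s,z_s)\ge y_s-\min(\gamma_s,1)\ge-5\Delta-1\ge-K.$$

Finally, set $w_r^*=-V_r/m$. Then $|(w^*,z^*)|\le m^2$ and $F(w^*,z^*)\le\frac1m\sum_rV_r\le-4K$. □

**Proof of Theorem 1.** If $d$ is odd, ignore the last coordinate. Put
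$$\alpha=\frac{m^2}{2b^{25}}\sqrt{\nu/T}.$$
Pass a call $(x_t,n_t)$ to the adversary as the point $m^2x_t$ with tolerance $\gamma_t=\sqrt{\nu/n_t}/(2\alpha)$. Return the interval $\frac12+\alpha[y_t-\gamma_t,y_t+\gamma_t]$. A repeated call receives its earlier answer. Condition (1) holds because $\sum_tn_t=T$.

Let $f(x)=\frac12+\alpha F(m^2x)$. All answers are correct for $f$, and on calls that were never made the oracle can return the exact value.

Since $T\ge\nu d^{16}$, the Lipschitz constant of $f$ is at most $3\alpha m^6\le1/10$. At the first call point, $|F|\le2m^6$, so $f$ takes values in $[0,1]$. Every slot has regret at least $\alpha K$. Hence
$$R(T)\ge\alpha KT=\frac{m^4\sqrt{\nu T}}{2b^{28}}.\qquad\square$$

## 5. A matching algorithm

The algorithm searches for $f^*$ by bisection. It keeps an interval that contains $f^*$, initially $[0,1]$. Write this interval as $[y-2\epsilon,y+2\epsilon]$. A *test* either finds a point with $f\le y+\epsilon$ or proves that $f^*\ge y-\epsilon$. Either outcome shrinks the interval by a factor $3/4$.

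Once $\epsilon<1/T$, the algorithm plays the last point found for the remaining slots, or any point if none was found. That point has gap at most $4/T$. The algorithm stops earlier if the $T$ slots run out. Set
$$L=16\log(2T),\qquad h=\frac1{24dL^2},\qquad\eta=Lh^2.$$

### 5.1. The estimation component

Within a test, put $u=f-y$. To estimate $u(x)$, request intervals at $x$ of widths $\eta2^{-j}$ for $j=0,1,\dots$. Let $\hat u$ be the current upper endpoint minus $y$.

- If $\hat u\le\epsilon$, end the test with the point $x$.
- Otherwise, if $\hat u\ge2^{-j}$, return $\hat u$.

One of these occurs by the time $2^{-j}\le\epsilon$. A returned estimate satisfies
$$\epsilon<\hat u\le2,\qquad(1-\eta)\hat u\le u(x)\le\hat u.\tag{11}$$
If step $j\ge1$ is reached, then $u(x)$ and $\epsilon$ are both below $2^{1-j}$. At step $0$ the gap is at most $1$. So every call with requested width $\gamma$ satisfies
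$$f(x)-f^*\le6\gamma/\eta.\tag{12}$$

### 5.2. The cutting component

A test maintains a convex body $\mathcal K$ with $\{f\le y\}\subseteq\mathcal K\subseteq\mathcal X$. Initially $\mathcal K=\mathcal X$. The next lemma is proved in Appendix A.

**Lemma 7.** *Suppose the largest ellipsoid in $\mathcal K$ is the unit ball.*

*(a) There are $O(d)$ vectors $v_i$ with $|v_i|\le1$ such that every $w\in\mathcal K$ satisfies $-w=\sum\alpha_iv_i$ for some $\alpha_i\ge0$ with $\sum\alpha_i\le3d$.*

*(b) For any unit vector $v$, every ellipsoid in $\mathcal K\cap\{w:\langle v,w\rangle\le1/2\}$ has at most $e^{-1/40}$ times the volume of the unit ball.*

**Algorithm 2 (one test).** Repeat the following steps $\lfloor40d\log(1/\epsilon)\rfloor+1$ times, and then report $f^*\ge y-\epsilon$.

1. Choose affine coordinates in which the largest ellipsoid in $\mathcal K$ is the unit ball. Take the vectors $v_i$ of Lemma 7(a). Set $x=0$ and estimate $u(x)$.
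2. Estimate $u(x+hv_i)$ for all $i$. Score each point by $\Psi(x)=\log\hat u(x)-L|x|^2$. If a neighbor scores at least $\Psi(x)+\eta$, move there, keep its estimate, and repeat this step.
3. If $x=0$, end the test and report $f^*\ge y-\epsilon$. Otherwise, intersect $\mathcal K$ with $\{w:\langle x/|x|,w\rangle\le1/2\}$.

### 5.3. Performance analysis

**Proof of Theorem 2.** Scores increase along the moves, and $1/T<\hat u\le2$. Hence $L|x|^2\le\log(2T)$, that is, $|x|\le1/4$. All queried points therefore lie in $\mathcal K$. Step 2 makes at most $\log(2T)/\eta=O(d^2L^4)$ moves.

When Step 2 stops, (11) gives, for all $i$,
$$\frac{u(x+hv_i)}{u(x)}\le\exp\big(2Lh\langle x,v_i\rangle+4\eta\big)\le1+2Lh\langle x,v_i\rangle+2L^2h^2.$$
Let $u(x)p$ be a subgradient of $f$ at $x$. Then $\langle p-2Lx,v_i\rangle\le2L^2h$.

For $w\in\mathcal K$, apply Lemma 7(a) to $w$ and to $-x$. This yields
$$\langle p-2Lx,x-w\rangle\le12dL^2h=\tfrac12.$$
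If $f(w)\le y$, the subgradient inequality gives $\langle p,x-w\rangle\ge1$. Hence $\langle x,x-w\rangle>0$. So $x\ne0$ and $\langle x/|x|,w\rangle\le1/4$. Both outcomes of Step 3 are thus correct.

Suppose $f^*<y-\epsilon$, with minimizer $x^*$. Then $\{f\le y\}$ contains $x^*+\epsilon(\mathcal X-x^*)$. The largest ellipsoid in $\mathcal K$ therefore always has at least $\epsilon^d$ times its initial volume. By Lemma 7(b), the test cannot complete all its repetitions. So the final report is also correct.

There are $O(L)$ tests and $O(dL)$ cuts per test. Each cut uses $O(d^3L^4)$ estimates, and each estimate uses $O(L)$ calls. In total there are $O(d^4L^7)$ calls.

A call of width $\gamma\le1$ takes at most $2\nu/\gamma^2$ slots. By (12),
$$n_t(f(x_t)-f^*)^2\le72\nu/\eta^2=O(\nu d^4L^6).$$
The Cauchy–Schwarz inequality now gives
$$R(T)\le4+\Big(T\sum_tn_t(f(x_t)-f^*)^2\Big)^{1/2}=O\big(d^4L^{13/2}\sqrt{\nu T}\big),$$
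where the sum runs over the calls made in tests. □

### 5.4. Remarks

- **Use with qualified procedures.** For $\sigma\ge1$, take $\nu=2\sigma\log T$. The algorithm then has regret $O(d^4\sqrt{\sigma T}\log^7T)$ with probability at least $1-1/T$. After normalizing the objective, it can replace SCBA in [1, Proposition 3].
- **Computation.** The algorithm uses exact inscribed ellipsoids. We make no claim about its running time.

## 6. Related works

### 6.1. Convex bandits

SCBA [2] builds on the zeroth-order method of Nemirovsky and Yudin [13]. Its tolerance of biased estimates is used in [1,3,4]. With unbiased noise, the $\tilde O(d^{3/2}\sqrt T)$ bound of [5] relies on randomized queries. The lower bound of Rajaraman and Han [6] also applies to qualified procedures, up to logarithmic factors, because sample means give such a procedure. Oracles whose accuracy can be bought at a price are studied in [14].

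### 6.2. Deterministic zeroth-order optimization

With exact values, Protasov [15] minimizes a convex function using $\tilde O(d^2)$ queries, and Kerger [7] proved a nearly matching lower bound. Kerger's work is the closest to Section 4. We borrow from it the use of $m$ rows selected by auxiliary coordinates, the removal of a small upper tail from the unselected rows, and the use of Urysohn's inequality. The renewal of bundles and the directional roof are the additional ingredients here. At accuracy $\epsilon$, they let the adversary withstand $\tilde\Omega(d^4)$ calls of width $\epsilon/(d^2\,\mathrm{polylog}\,T)$.

Our algorithm combines the search for a high apex with lower neighbors [13,15], the method of inscribed ellipsoids [16], and sparsification [12].

### 6.3. Approximately convex optimization and discrepancy

Singer and Vondrák [17] and Risteski and Li [18] prove lower bounds for erroneous values by hiding a direction from polynomially many queries. Section 4.4 uses the same principle. Belloni et al. [19] show that a randomized algorithm tolerates errors of order $\epsilon/d$. In Lemma 2, we restrict a perturbation to a subspace on which several smooth potentials have no first-order change. This idea comes from discrepancy walks such as [12].

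## 7. Conclusion

For deterministic algorithms that use a qualified procedure as their only source of information, the worst-case regret over convex objectives on the ball is $\tilde\Theta(d^4\sqrt T)$ in the range of Theorem 1. The exponent $16$ inherited by the general method of [1] can thus be lowered to $4$, and no further. A better dependence must come from randomization, from the raw observations, or from structure such as separability. We leave open the optimal exponent for randomized algorithms with interval feedback, as well as the rate at shorter horizons.

## Appendix A. Proofs of lemmas

### A.1. Proof of Lemma 1

For (a), the conditional law is at most $1/p$ times the original law.

For (b), couple the parameters $g$ by (F1), and draw the remaining parameters from their conditional laws. The bound on $\Lambda_Z$ is Hölder's inequality. The two diameter conditions in Definition 2 are preserved by convex combinations.

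For (c), split $X$ into two halves $X^-,X^+$ at a median of $X(z)$, breaking ties at random. Mix them with $\lambda=1/2$. This halves the range at $z$ and increases $D$ by at most $\log2$. By concavity of the logarithm, $\frac12(\Lambda_{X^-}+\Lambda_{X^+})\le\Lambda_X$. Repeat $j$ times. □

### A.2. Proof of Lemma 2

We add a Gaussian vector to $g$, and cancel its effect on $S$ by changing the operators $W_k$.

*Decomposition by scales.* Let $\pi(y)$ be a nearest point of $S$ to $y$, with a fixed rule for ties. For distinct $z,z'\in S$, the event $\pi(z+\rho N)=z'$ requires $\langle\rho N,z'-z\rangle\ge|z'-z|^2/2$. Hence, for $z\in S$,
$$\mathbb P\{|\pi(z+\rho N)-z|>2b\rho\}\le T^2e^{-b^2/2}.\tag{13}$$
Let $N'$ be an independent standard Gaussian vector. For $k<J$, put
$$\delta_k(y)=\pi(y)-\pi(y+\sqrt3\rho_kN'),\qquad v_k(y)=\mathbb E_{N'}\big[\delta_k(y)\mathbf 1\{|\delta_k(y)|\le6b\rho_k\}\big].$$
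Put $v_J(y)=\pi(y)$. Since $0\in S$ and $\rho_J\ge m^7$, every $v_k(y)$ is an average of differences of points of $S$, each of length at most $6b\rho_k$.

Without the truncation, $\sum_k\mathbb E\,v_k(z+\rho_kN)$ telescopes to $\mathbb E\,\pi(z+N)$. For $z\in S$, inequality (13) bounds the total truncation error by $4bm^7T^2e^{-b^2/2}<1$. Using (13) once more,
$$\Big|z-\sum_k\mathbb E\,v_k(z+\rho_kN)\Big|\le3b\qquad(z\in S).\tag{14}$$

*The operators.* For $\xi\in\mathbb R^m$, let $G_k(\xi)$ be multiplication by $\langle\xi,v_k(\cdot)\rangle$, compressed to the span of $\{\Phi_k(z):z\in S\}$. It is self-adjoint and linear in $\xi$. Its rank is at most $T^2$, and its operator norm is at most $6b\rho_k|\xi|$. Define $q(z)\in\mathbb R^m$ by
$$\langle\xi,q(z)\rangle=\langle\xi,z\rangle-\sum_k\langle\Phi_k(z),G_k(\xi)\Phi_k(z)\rangle.$$
By (14), $|q|\le3b$ on $S$. By (2), $q$ is $7b^2$-Lipschitz.

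Let $\chi_k$ be a subgradient of $\|\cdot\|_b^2$ at the parameter $W_k$ of $\phi$. The subspace
$$V=\{\xi:\chi_k(G_k(\xi))=0\text{ for all }k\}$$
has codimension at most $b$. Put
$$\xi=P_VN,\qquad\tilde q(z)=P_Vq(z)+m^{-7}P_{V^\perp}z.$$
Then $|\tilde q|\le4b$ on $S$, and $\tilde q$ is $8b^2$-Lipschitz. With probability at least $1/2$, we have $|N|\le2\sqrt m$ and
$$|\langle\xi,z-z'\rangle|\le b|z-z'|,\qquad|\langle N,\tilde q(z)\rangle|\le4b^2\qquad(z,z'\in S).$$
Condition on this event. Then $|\langle\xi,v_k(y)\rangle|\le6b^2\rho_k$ for every $y$. Therefore
$$\|G_k(\xi)\|_b\le(T^2)^{1/b}\,6b^2\rho_k\le45b^2\rho_k.$$

*Returning to the class.* Let $a_k=\rho_k^2/(4b)$. Since $\xi\in V$, we have $\|W_k+G_k(\xi)\|_b\ge\|W_k\|_b$. By (F2),
$$\|W_k-G_k(\xi)\|_b\le\big(a_k^2+2b\|G_k(\xi)\|_b^2\big)^{1/2}\le a_k+O(b^6).$$
Let $W_k'$ be the radial projection of $W_k-G_k(\xi)$ onto the ball of radius $a_k$. The projection changes the operator by $O(b^6)$ in norm, uniformly in $k$.

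Let $X$ have parameters $(c,\ g+\xi+m^{-7}P_{V^\perp}N,\ W_0',\dots,W_J')$. Then $X\in\mathcal C$, and by (2),
$$\sup_z|X(z)-\phi(z)-\langle N,\tilde q(z)\rangle|=O(b^7)\le\tau/2.\tag{15}$$
Also by (2), $\nabla\beta$ changes by $O(b^6)\le\tau/2$. The parameter $g$ changes by at most $2\sqrt m$. So $X$ is a bundle, and
$$D(X)\le\log2+7b\log m\le b^2.$$
Inequality (15) gives $|X-\phi|\le\tau$ on $S$.

Finally, the Gaussian moment generating function and (15) give
$$\Lambda_X(z)\le\phi(z)+\tau/2+\tau\log2+\frac{|\tilde q(z)|^2}{2\tau}.$$
Since $|\tilde q(z)|\le4b+8b^2|z-a|$ for every $a\in S$, this implies (3). □

### A.3. Proof of Lemma 7

For (a), take $s_i,u_i$ from (F6), and let $\Sigma=\sum s_iu_iu_i^\top$. Put
$$v_i=\tfrac12\Sigma^{-1}u_i,\qquad\alpha_i=2s_i(1-\langle w,u_i\rangle)\ge0.$$
Then $|v_i|\le1$, $\sum\alpha_iv_i=-w$, and $\sum\alpha_i=2\operatorname{tr}\Sigma\le3d$.

For (b), write the ellipsoid as $\{a+Bx:|x|\le1\}$, with $B$ positive definite. With $c_i,u_i$ from (F5), containment gives $|Bu_i|\le1-\langle a,u_i\rangle$. Hence $\operatorname{tr}B\le d$. By Jensen's inequality and the bound $\log(1-t)\le-t-t^2/(2+2|t|)$,
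$$\log\det B\le\sum c_i\log\langle u_i,Bu_i\rangle\le\sum c_i\log(1-\langle a,u_i\rangle)\le-\frac{|a|^2}{2+2|a|}.$$
If $|a|\ge1/4$, this is at most $-1/40$. Otherwise $|Bv|\le3/4$, so $B$ has an eigenvalue at most $3/4$. Its eigenvalues $\lambda_j$ then satisfy
$$\log\det B\le\sum_j(\log\lambda_j-\lambda_j+1)\le\log\tfrac34+\tfrac14<-\tfrac1{40}.\qquad\square$$

## References

[1] X. Fu, E. Modiano, Elastic job scheduling with unknown utility functions, Perform. Eval. 152 (2021) 102229.

[2] A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, A. Rakhlin, Stochastic convex optimization with bandit feedback, SIAM J. Optim. 23 (1) (2013) 213–240.

[3] S. Agrawal, R. Jia, Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management, 2019, arXiv:1905.04337.

[4] A. Rivera Cardoso, H. Xu, Risk-averse stochastic convex bandit, 2018, arXiv:1810.00737.

[5] H. Fokkema, D. van der Hoeven, T. Lattimore, J.J. Mayo, Online Newton method for bandit convex optimisation, in: Conference on Learning Theory, 2024.

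[6] N. Rajaraman, Y. Han, The price of hidden curvature: Improved lower bounds for bandit convex optimization, 2026, arXiv:2607.18652.

[7] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values, 2026, arXiv:2607.13335.

[8] R.J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997) 153–179.

[9] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

[10] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[11] S. Artstein-Avidan, A. Giannopoulos, V.D. Milman, Asymptotic Geometric Analysis, Part I, American Mathematical Society, 2015.

[12] L.C. Lau, R. Wang, H. Zhou, Spectral sparsification by deterministic discrepancy walk, 2024, arXiv:2408.06146.

[13] A. Nemirovsky, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

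[14] A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, A. Gasnikov, Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity, 2026, arXiv:2605.31346.

[15] V.Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, Math. Notes 59 (1996) 69–74.

[16] S.P. Tarasov, L.G. Khachiyan, I.I. Erlikh, The method of inscribed ellipsoids, Soviet Math. Dokl. 37 (1988) 226–230.

[17] Y. Singer, J. Vondrák, Information-theoretic lower bounds for convex optimization with erroneous oracles, in: Advances in Neural Information Processing Systems, 2015.

[18] A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, in: Advances in Neural Information Processing Systems, 2016.

[19] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin, Escaping the local minima via simulated annealing: Optimization of approximately convex functions, in: Conference on Learning Theory, 2015.
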